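# Distance Comparison Operations under a Public Rotation: A Sharp Threshold for Zero Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

`ADSampling` compares the distance between two $D$-dimensional vectors with a threshold by reading a few dimensions of their randomly rotated difference. Its guarantee requires the query to be independent of the rotation. We ask what is possible when the rotation is public and each vector is padded with $s$ zeros before it is rotated. For a distance gap $\alpha$, the answer is governed by $\gamma=(1+\alpha)\sqrt{s/(D+s)}-1$. Up to logarithmic factors, the number of dimensions that must be read is (1) $D/\sqrt s$ when $\gamma<0$ and (2) $\gamma^{-2}$, with no dependence on $D$, when $\gamma>0$. The lower bounds hold for all adaptive algorithms. We also prove that no linear transformation has a better threshold for monotone sampling tests.

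## 1 Introduction

Nearest neighbor search spends much of its time on *distance comparison operations* (DCOs), each of which asks whether an object $o$ lies within distance $r$ of a query $q$. Gao and Long [1] isolated this operation and proposed `ADSampling` for it. Their method rotates all vectors by one random orthogonal matrix and reads the rotated difference until a hypothesis test rejects the object. An object at distance $(1+\alpha)r$ costs $O(\alpha^{-2}\log(D/\delta))$ reads in expectation, where $\delta$ is the failure probability.

The rotation is drawn once and serves for the lifetime of the index. If it is published, or if queries depend on earlier answers, the analysis no longer applies. Sampling dimensions with fresh randomness does not repair it. The rotated difference can be any vector, including one with a single nonzero entry, and then $\Omega(D)$ reads are needed.

A simple remedy is to append $s$ zeros to every vector and rotate in $m=D+s$ dimensions. Distances are still exact, but rotated differences are now confined to a known subspace. **How many reads does a DCO need for every query, as a function of $s$ and $\alpha$?**

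Two observations lead to the answer. *First*, an adversary can put a fraction $D/m$ of the squared distance on so few dimensions that sampling misses them, and essentially no more. A far object can therefore appear closer by a factor $\sqrt{s/m}$. *Second*, the hidden part leaves weak correlations among the other dimensions. About $m/\sqrt s$ samples suffice to measure it from these correlations without locating it.

Our contributions are as follows.

1. We give `HuberSampling`, whose cost is independent of $D$ whenever $(1+\alpha)\sqrt{s/m}$ exceeds 1 by a constant. With $O(D/\alpha)$ stored numbers per object, it reads $O(\alpha^{-2}\log(2/\alpha))$ of them. The methods of Cherapanamjeri and Nelson [2, 3], which also handle every query, store $\tilde O(D/\alpha^2)$. (Section 3)
2. We give `PairSampling`, which reads $\tilde O(m/\sqrt s)$ dimensions for every fixed gap. For example, one percent of padding reduces the cost from $\Theta(D)$ to $\tilde O(\sqrt D)$. (Section 4)
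3. We prove that, for fixed $\alpha$, these methods are optimal up to logarithmic factors on their respective sides of the threshold, among all adaptive algorithms. (Section 5)
4. We prove that no linear transformation improves the threshold for monotone tests on uniformly sampled dimensions. The least storage at which their cost is independent of $D$ is $D/(1-(1+\alpha)^{-2})$, including the leading constant. (Section 6)

Section 7 discusses earlier work and Section 8 concludes.

## 2 The DCO under a Public Rotation

### 2.1 Problem Definition

Let $s\ge1$, $m=D+s$, $\rho=D/m$ and $\eta=s/m$. The *padded rotation* $E\in\mathbb R^{m\times D}$ consists of the first $D$ columns of a uniformly random orthogonal matrix. The index stores $Eo$. Write $y=E(o-q)$ and $dis=\|o-q\|=\|y\|$. Logarithms are natural.

**Definition 2.1.** An *$\alpha$-test* is a randomized algorithm that knows $E,q,r$ and adaptively reads entries of $Eo$, or equivalently of $y$. For **every** $o$, $q$ and $r>0$, it must accept if $dis\le r$ and reject if $dis\ge(1+\alpha)r$, each with probability at least $2/3$ over its own coins. Let $T(E,\alpha)$ be the least worst-case number of reads of an $\alpha$-test.

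A test gives a DCO with guarantees of the kind in [1]. Take the majority of $O(\log(m/\delta))$ runs, and scan all of $y$ unless the majority rejects. This is always correct when $dis>r$, and it returns the exact distance with probability at least $1-\delta$ when $dis\le r$. Objects with gap at least $\alpha$ cost $O(T\log(m/\delta))$ reads in expectation.

Conversely, suppose a DCO fails with probability at most $1/6$ and has expected cost $t$ on these objects. Stopping it after $6t$ reads, and accepting if it has not finished, gives a test.

### 2.2 The Main Result

**Theorem 2.2.** *Fix $\alpha>0$. Let $D\to\infty$ with $s\ge1$ and $s/m\to\eta_0\in[0,1)$, and put $\gamma=(1+\alpha)\sqrt{\eta_0}-1$. The following holds with probability $1-o(1)$ over $E$.*

1. *If $\gamma<0$, then, with constants depending on $\alpha$ and $\eta_0$,*
$$\Omega\Big(\frac{D}{\sqrt s\,\log^{5/2}D}\Big)\le T(E,\alpha)\le O\Big(\frac{D\log D}{\sqrt s}\Big).$$
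2. *If $\gamma>0$, then, with an absolute constant,*
$$\frac1{32\gamma^2}\le T(E,\alpha)\le O\Big(\frac{(1+\alpha)^2}{\gamma^2}\log\frac{2(1+\alpha)}{\gamma}\Big).$$

For example, when $s=D$, separating distance $r$ from $1.42r$ takes $O(1)$ reads, while separating it from $1.41r$ takes $\tilde\Theta(\sqrt D)$. The theorem follows from Theorems 3.2, 4.2 and 5.1 together with the next lemma.

Let $\Pi=EE^\top$ and $A=\Pi-\rho I$. Put $\mu=C_0\sqrt s\log m/m$ for a large absolute constant $C_0$. We call an isometry $E$ *incoherent* if $|A_{ij}|\le\mu$ for all $i,j$.

**Lemma 2.3.** *The padded rotation is incoherent with probability $1-O(m^{-2})$.*

*Proof.* The matrix $I-\Pi$ projects onto a random $s$-dimensional subspace. For a fixed unit vector $u$ and any $\epsilon>0$, the number $\|(I-\Pi)u\|/\sqrt\eta$ lies in $1\pm\epsilon$ except with probability $2e^{-c_0s\epsilon^2}$ [1, Lemma 3.1]. In that case $|u^\top Au|\le\eta(2\epsilon+\epsilon^2)$. Take $\epsilon^2=4\log m/(c_0s)$ and apply this to all $e_i$ and all $(e_i+e_j)/\sqrt2$ with $i\ne j$. ∎

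## 3 `HuberSampling`: Above the Threshold

Let $\kappa=1+\alpha$ and assume $\beta:=\sqrt\eta-1/\kappa>0$. Choose $L=O(\sqrt{\log(2/\beta)})$ such that $\mathbb E(|g|-L)_+^2\le\beta^2/16$ for $g\sim N(0,1)$. We replace the squares summed by `ADSampling` with Huber's function [4],
$$H(u)=\max_{|v|\le L}(2uv-v^2).$$
It equals $u^2$ for $|u|\le L$ and $2L|u|-L^2$ otherwise.

> **Algorithm 1: `HuberSampling`.** Draw $t=\lceil48L^2/\beta^2\rceil$ independent uniform indices $i$. Reject if the average of $H(\sqrt m\,y_i/r)$ exceeds $1+\kappa\beta/2$. Otherwise accept.

**Lemma 3.1.** *Suppose $\beta\sqrt m\ge8$. With probability at least $1-e^{-\beta^2m/128}$, every unit vector $y$ in the range of $E$ satisfies $\frac1m\sum_iH(\kappa\sqrt m\,y_i)>1+\kappa\beta$.*

*Proof.* Let $\Omega$ be the closed set of unit vectors in $\mathbb R^m$ that violate the inequality. We may assume it is nonempty. Let $g\sim N(0,I_m)$, and let $\tilde g$ be $g$ clipped to $[-L,L]$. For $y\in\Omega$, the definition of $H$ gives $2\kappa\sqrt m\langle y,\tilde g\rangle\le m(1+\kappa\beta)+\|g\|^2$. Since $\mathbb E\|g-\tilde g\|\le\beta\sqrt m/4$,
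$$w(\Omega):=\mathbb E\max_{y\in\Omega}\langle y,g\rangle\le\sqrt m\Big(\frac1\kappa+\frac\beta2+\frac\beta4\Big)=\sqrt s-\frac{\beta\sqrt m}4.$$

Gordon's theorem [5] implies that a standard Gaussian $s\times m$ matrix $G$ satisfies $\mathbb E\min_{y\in\Omega}\|Gy\|\ge\sqrt s-1-w(\Omega)$ for any such set of unit vectors. Here the right side is at least $\beta\sqrt m/8$. The minimum is 1-Lipschitz in $G$, so it vanishes with probability at most $e^{-\beta^2m/128}$. Finally, $\ker G$ is distributed as the range of $E$. ∎

**Theorem 3.2.** *On the event of Lemma 3.1, `HuberSampling` is an $\alpha$-test with $O(\beta^{-2}\log(2/\beta))$ reads and arithmetic operations.*

*Proof.* Scaling $y$ up only increases the statistic, so we may assume $dis\le r$ or $dis=\kappa r$. In the first case each term has mean at most 1, because $H(u)\le u^2$. In the second its mean exceeds $1+\kappa\beta$. In both cases its variance is at most $4L^2\kappa^2$, because $H(u)\le2L|u|$. Chebyshev's inequality bounds the error by $16L^2/(t\beta^2)\le1/3$. ∎

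**Corollary 3.3.** *Let $256/D\le\alpha\le1$ and $m=\lceil4D/\alpha\rceil$. With probability at least $1-e^{-\alpha D/512}$, we have $T(E,\alpha)=O(\alpha^{-2}\log(2/\alpha))$.*

*Proof.* We have $\beta\ge(1-\alpha/4)-(1-\alpha/2)=\alpha/4$. ∎

## 4 `PairSampling`: Below the Threshold

### 4.1 Measuring the Large Entries through the Small Ones

Let $E$ be incoherent. We may assume $r=1$ and $\alpha\le1$. Put
$$\Delta=-A/\eta,\qquad \varepsilon=\mu/\eta,\qquad \tau^2=12\varepsilon/\alpha.$$
Then $|\Delta_{ij}|\le\varepsilon$. Since $I+\Delta=(I-\Pi)/\eta$, we also have $(I+\Delta)y=0$.

Split $y=u+v$, where $u$ keeps the entries of magnitude at most $\tau$. Let $n$ be the number of nonzero entries of $v$.

**Lemma 4.1.** *Let $Z=2\|u\|^2+u^\top\Delta u$. If $n\le3/\tau^2$, then $\big|Z-\|y\|^2\big|\le\frac\alpha4\|y\|^2$.*

*Proof.* From $(I+\Delta)u=-(I+\Delta)v$ we get $u^\top(I+\Delta)u=v^\top(I+\Delta)v$. Hence $Z=\|y\|^2+v^\top\Delta v$. Moreover, $|v^\top\Delta v|\le\varepsilon\|v\|_1^2\le\varepsilon n\|y\|^2$. ∎

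Thus either the large entries are frequent enough to be sampled, or the small entries determine the distance.

### 4.2 Summary and Theoretical Analysis

> **Algorithm 2: `PairSampling`.** Let $t=\lceil Cm\tau^2/\alpha^2\rceil$ for a large absolute constant $C$.
> 1. Read $y$ at independent uniform indices $i_1,\dots,i_t,j_1,\dots,j_t$.
> 2. Reject if $\hat n=\frac mt\#\{k:|y_{i_k}|>\tau\}$ exceeds $2/\tau^2$.
> 3. Reject if $\hat Z=\frac{2m}t\sum_ku_{i_k}^2+\frac{m^2}{t^2}\sum_{k,l}\Delta_{i_kj_l}u_{i_k}u_{j_l}$ exceeds $1+\alpha/2$. Otherwise accept.

**Theorem 4.2.** *For incoherent $E$ and $\alpha\le1$, `PairSampling` is an $\alpha$-test with $O(\alpha^{-3}m\log m/\sqrt s)$ reads.*

*Proof.* The count $\hat n$ has mean $n$ and variance at most $mn/t$. Except with probability $O(1/C)$, step 2 therefore passes if $n\le1/\tau^2$ and rejects if $n>3/\tau^2$. The former condition holds whenever $\|y\|\le1$. It remains to analyze step 3 when $n\le3/\tau^2$.

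Let $N=\max(1,\|y\|^2)$. If $\|y\|\le1$, Lemma 4.1 gives $Z\le1+\alpha/4$. If $\|y\|\ge1+\alpha$, it gives $Z\ge1+\alpha/2+\alpha N/4$, because $(1-\alpha/2)(1+2\alpha)\ge1+\alpha/2$. So it suffices to estimate $Z$ with error less than $\alpha N/4$.

The estimator $\hat Z$ is unbiased. Its first term has variance at most $4(m/t)\tau^2N$. Its second term is $\hat u^\top\Delta\hat u'$, where $\hat u,\hat u'$ are independent with mean $u$ and covariance $\Sigma\preceq\frac mt\operatorname{diag}(u_i^2)$. The variance of this term is
$$2(\Delta u)^\top\Sigma\,\Delta u+\operatorname{tr}(\Delta\Sigma\Delta\Sigma)\le\frac{2m}t\sum_iu_i^2(\Delta u)_i^2+\Big(\frac{m\varepsilon}t\Big)^2N^2.$$
We have $\Delta u=-y-\Delta v$ and $\varepsilon^2n\le\tau^2$. Hence $|(\Delta u)_i|\le\tau+\varepsilon\sqrt n\|v\|\le2\tau\sqrt N$ whenever $u_i\ne0$. It follows that $\operatorname{Var}\hat Z=O(\alpha^2N^2/C)$, and Chebyshev's inequality completes the proof. ∎

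## 5 Lower Bounds for Adaptive Algorithms

**Theorem 5.1.** *Both lower bounds of Theorem 2.2 hold, for all large $D$, for every sequence of incoherent isometries with $s/m\to\eta_0$.*

### 5.1 The Hard Instances

The vector $\Pi e_j$ has squared norm about $\rho$, and about $\rho^2$ of it lies on dimension $j$. A sparse random combination of these vectors therefore shows only a fraction $\eta$ of its squared norm outside the chosen dimensions. We want the visible part to look Gaussian even to an adaptive algorithm. Its higher cumulants are an obstacle, so we plant the same higher cumulants in the near object, at almost no cost in norm.

Fix constants $\theta\in(0,1/2]$ and $\zeta>0$. Let $\sigma$ stay between two positive constants. Put
$$R=\lceil\log m\rceil,\quad t=\Big\lfloor\frac{\zeta}{\mu R^{3/2}}\Big\rfloor,\quad\sigma_*=\sigma\sqrt\rho,\quad B=\frac{\mu\sqrt t}{\sigma_*},\quad h=\frac1{eBR^{3/2}}.$$
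Then $t=\Theta(D/(\sqrt s\log^{5/2}D))\to\infty$, $B\to0$, and $(Rh)^2=O(\sqrt R/\mu)=o(D)$. Let $h_0=\theta h$, and let $h_i=ih$ for $1\le i\le R$.

**Lemma 5.2.** *There are $c_0>0,c_1,\dots,c_R$, depending only on $\theta$ and $R$, such that $\sum_ic_ip(h_i^2)=p(0)$ for all polynomials $p$ of degree at most $R$, and $\sum_{i\ge1}|c_i|\le5\theta^2$.*

*Proof.* Take the Lagrange weights $c_i=\prod_{j\ne i}h_j^2/(h_j^2-h_i^2)$. For $i\ge1$,
$$|c_i|=\frac{\theta^2}{i^2-\theta^2}\cdot\frac{2\,(R!)^2}{(R-i)!\,(R+i)!}\le\frac{8\theta^2}{3i^2}.\qquad∎$$

In particular, $\sum_ic_i=1$ and $\sum_i|c_i|\le4$. Let the measure $\nu^1$ put mass $(c_i)_+/(2h_i^2)$ on each of $\pm h_i$. Define $\nu^0$ in the same way with $(-c_i)_+$. Each measure has total mass at most $4/(\theta h)^2$.

Let $z^0,z^1\in\mathbb R^m$ have independent compound Poisson entries. That is, each entry is the sum of the points, called *jumps*, of a Poisson process with intensity $\nu^0$ or $\nu^1$. The entries have variances $b$ and $1+b$, respectively, where $b=\sum_i(-c_i)_+\le5\theta^2$.

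Let $g,w\sim N(0,I_m)$ be independent of each other and of $z^0,z^1$. For $\theta$ small enough that $\sigma_0^2:=(1+\alpha)^{-2}-b$ is bounded away from zero, define
$$y^{\rm far}=\Pi(\sigma g+z^1),\qquad y^{\rm near}=\Pi(\sigma_0g+z^0).$$
These are valid inputs, with $q=0$ and $o=E^\top y$.

### 5.2 Theoretical Analysis

Fix a deterministic algorithm that reads exactly $t$ distinct entries, extended arbitrarily to all inputs in $\mathbb R^m$. Write $\operatorname{acc}(Y)$ for its acceptance probability on a random input $Y$. The next two lemmas are proved in Appendix A. The first is a variant of the Gaussian distinguishing bound of Aaronson and Ambainis [6].

**Lemma 5.3.** *Let $K=I+\Gamma$ be a covariance matrix with $|\Gamma_{ij}|\le\varepsilon\le1/(2t)$. For every fixed $u$, the acceptance probabilities on $N(u,K)$ and $N(u,I)$ differ by $O(t\varepsilon\sqrt{\log m})$.*

**Lemma 5.4.** *The following hold for large $D$.*

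*(a) For $z\in\{z^0,z^1\}$ and $\sigma'\ge\sigma_*$,*
$$|\operatorname{acc}(\sigma'w+\Pi z)-\operatorname{acc}(\sigma'w+Az)|\le8e^3\zeta^2/(\theta\sigma_*)^2.$$

*(b) $|\operatorname{acc}(\sigma_*w+Az^1)-\operatorname{acc}(\sigma_*w+Ag+Az^0)|\le8/m$.*

*Proof of Theorem 5.1.* **The distances are separated.** Suppose $x$ has i.i.d. centered entries with variance $a$ and fourth cumulant $\kappa_4\ge0$. Then $\|\Pi x\|^2$ has mean $aD$ and variance
$$2a^2D+\kappa_4\sum_j\Pi_{jj}^2\le(2a^2+\kappa_4)D.$$
In both instances $\kappa_4\le4(Rh)^2=o(D)$. Thus, with probability $1-o(1)$,
$$\|y^{\rm near}\|^2=\big((1+\alpha)^{-2}+o(1)\big)D,\qquad\|y^{\rm far}\|^2\ge(1+\sigma^2-o(1))D.$$
Take $r^2=(1+\sigma^2/2)D/(1+\alpha)^2$, and suppose an $\alpha$-test makes $T\le t$ reads. Fixing its coins suitably and adding ignored reads gives a deterministic algorithm with
$$\operatorname{acc}(y^{\rm near})-\operatorname{acc}(y^{\rm far})\ge1/3-o(1).\tag{1}$$

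**The observations are close.** The covariance of $\Pi g$ is $\rho I+A$, and that of $Ag$ is $A^2=\rho\eta I+(1-2\rho)A$. After conditioning on the jumps and rescaling, Lemma 5.3 applies below with $\varepsilon=O(\mu)$ and error $o(1)$. Up to a total error of $O(\zeta^2/(\theta\sigma_*)^2)+o(1)$,
$$\begin{aligned}
\operatorname{acc}(y^{\rm far})&\approx\operatorname{acc}(\sigma_*w+\Pi z^1)&&\text{(Lemma 5.3)}\\
&\approx\operatorname{acc}(\sigma_*w+Az^1)&&\text{(Lemma 5.4a)}\\
&\approx\operatorname{acc}(\sigma_*w+Ag+Az^0)&&\text{(Lemma 5.4b)}\\
&\approx\operatorname{acc}\big(\sqrt{\rho(\sigma^2+\eta)}\,w+Az^0\big)&&\text{(Lemma 5.3)}\\
&\approx\operatorname{acc}\big(\sqrt{\rho(\sigma^2+\eta)}\,w+\Pi z^0\big)&&\text{(Lemma 5.4a)},\\
\operatorname{acc}(y^{\rm near})&\approx\operatorname{acc}\big(\sqrt\rho\,\sigma_0w+\Pi z^0\big)&&\text{(Lemma 5.3)}.
\end{aligned}$$
We choose $\zeta$ last, small enough that (1) forces the final two probabilities to differ by at least $1/4$ for large $D$.

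**Case $\gamma<0$.** Choose $\theta$ with $10\theta^2\le(1+\alpha)^{-2}-\eta_0$, and put $\sigma^2=\sigma_0^2-\eta$. This is not circular, since $b$ does not depend on $\sigma$. The two probabilities are now equal, a contradiction. Hence $T(E,\alpha)>t$.

**Case $\gamma>0$.** The bound is trivial if $\gamma>1$, and it holds for large $D$ if $T(E,\alpha)>t$. Otherwise choose $\theta,\sigma$ so small that $x=(\sigma^2+\eta)/\sigma_0^2$ lies in $[1,1+4\gamma]$ for large $D$. This is possible because $(1+\gamma)^2\le1+3\gamma$. Given $z^0$, each read contributes KL divergence $(x-1-\log x)/2\le4\gamma^2$. Pinsker's inequality gives $1/4\le\gamma\sqrt{2T}$. ∎

**Remarks.** The bounds also hold when only the query depends on $E$. Draw $o\sim N(0,\Lambda^2I_D)$ and set $q=o-E^\top y$. As $\Lambda\to\infty$, the total variation distance between the law of $(q,y)$ and a product law tends to zero, so knowing $q$ does not help.

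## 6 Optimality of the Threshold among Linear Transformations

We now let $E$ be any injective linear map, still with $dis=\|o-q\|$. A *monotone sampling test* draws $t$ independent uniform indices. Its acceptance probability is a function of $E$, $r$, the indices and the sampled magnitudes $|y_i|$, and is nonincreasing in each magnitude. `HuberSampling` has this form, as does the rule of `ADSampling` applied to $t$ fresh samples.

**Theorem 6.1.** *Fix $\alpha$, $t$ and $\eta_0$ with $(1+\alpha)^2\eta_0<1$. For large $D$, no injective linear map $E:\mathbb R^D\to\mathbb R^m$ with $1-D/m\le\eta_0$ has a monotone sampling $\alpha$-test with $t$ samples.*

We use radial isotropic position [7, 8, 9]. Suppose $n$ nonzero vectors span $\mathbb R^d$, and every subspace of dimension $0<k<d$ contains fewer than $nk/d$ of them. Then an invertible linear map, followed by normalization, turns them into unit vectors $a_i$ with $\frac1n\sum_ia_ia_i^\top=I/d$.

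*Proof.* Suppose such tests exist for arbitrarily large $D$. Choose $\epsilon>0$ such that $v=\eta_0+2\epsilon$ and $r^2=(1+\epsilon)v$ satisfy $(1+\alpha)r\le1$. Majority voting preserves monotonicity. We may thus assume that the error is an arbitrarily small constant $\delta$, with $t$ still constant.

**Step 1: a change of coordinates.** For a nonzero subspace $W\subseteq\mathbb R^D$, let $n(W)$ count the rows of $E$ that do not vanish on $W$. Among the maximizers of $\dim W/n(W)$, take one of least dimension. Write $d=\dim W$ and $n=n(W)$, so that $d/n\ge1-\eta_0$.

If $n\le m/(4t)$, every vector of $W$ produces the same sample as zero with probability at least $3/4$, which contradicts correctness. Hence $d\to\infty$.

A subspace of $W^*$ of dimension $0<k<d$ contains fewer than $nk/d$ of the $n$ restricted rows, since otherwise its annihilator would contradict the choice of $W$. We can therefore identify $W$ with $\mathbb R^d$ so that these rows are multiples of unit vectors $a_i$ as above. The true squared distance becomes $x^\top Qx$ with $Q\succ0$, and we scale the identification so that $\operatorname{tr}Q=1$. The row multiples can be absorbed into the test, which then observes $\langle a_i,x\rangle$ on these rows and zero on the others.

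**Step 2: the test accepts independent noise.** Let $p_0$ be the acceptance probability when the sampled nonzero rows return independent $N(0,v)$ values. Let $p(x)$ be the acceptance probability on $x$, and draw $x\sim N(0,vI_d)$.

For independent uniform $i,j\in[n]$, we have $\mathbb E\langle a_i,a_j\rangle^2=1/d$. So the $2t$ observations in two runs on the same $x$ are within $o(1)$ of independent noise in total variation. Thus $\mathbb Ep(x)=p_0+o(1)$ and $\mathbb Ep(x)^2=p_0^2+o(1)$, and $p(x)-p_0\to0$ in probability. By Markov's inequality, $x^\top Qx\le r^2$ with probability at least $\epsilon/(1+\epsilon)$. Hence $p_0\ge1-\delta-o(1)$.

**Step 3: a far object with smaller observations.** Let $\xi_{ij}=d\langle a_i,a_j\rangle^2$, whose mean over $j$ is 1 for every $i$. Put $\omega=\lfloor(\log d)^{1/3}\rfloor$. One of the intervals $(\omega^{2l-1},\omega^{2l+1}]$, $1\le l\le\omega^2$, contributes at most $\omega^{-2}$ to $\mathbb E\xi_{ij}$. For that interval let $k=\omega^{2l}$. Then $k\to\infty$, $k<d$ and $\mathbb P\{\xi_{ij}>k/\omega\}\le2/(k\omega)$.

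Draw $J=(j_1,\dots,j_k)$ uniformly from $[n]^k$. Then draw $x\sim N(0,\Sigma)$, where
$$\Sigma=\epsilon I+\frac dk\sum_{l=1}^ka_{j_l}a_{j_l}^\top.$$
A sampled nonzero row $i$ has variance $\epsilon+\frac1k\sum_l\xi_{ij_l}$. Except with probability $2/\omega$, no term exceeds $k/\omega$. Given $i$, the truncated terms $\xi_{ij_l}\mathbf 1\{\xi_{ij_l}\le k/\omega\}$ have mean at most $1-d/n\le\eta_0$, because truncation removes the contribution of $j=i$. Their average has variance at most $1/\omega$. So the variance at row $i$ lies in $[\epsilon,v]$ with probability $1-o(1)$.

The covariance of two sampled nonzero rows has mean square $\mathbb E\operatorname{tr}\Sigma^2/d^2=O(1/k+1/d)$. The observations are therefore within $o(1)$ of independent Gaussians with variances at most $v$. By monotonicity and Step 2, the rejection probability is at most $\delta+o(1)$.

This bound also holds conditionally on $j_1$, uniformly in its value. Indeed, one fixed term of $\Sigma$ changes each sampled variance or covariance by at most $1/k$ in expected absolute value.

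**Step 4: the contradiction.** Let $\pi(J)$ be the rejection probability given $J$. We have $\mathbb E[(x^\top Qx)^2\mid J]\le3(\operatorname{tr}Q\Sigma)^2$. Cauchy–Schwarz and symmetry among the $j_l$ give
$$\mathbb E[x^\top Qx\,\mathbf 1_{\rm reject}]\le\sqrt3\,\mathbb E\big[(\epsilon+d\,a_{j_1}^\top Qa_{j_1})\sqrt{\pi(J)}\big]\le(1+\epsilon)\sqrt{3\delta}+o(1).$$
On the other hand, $\mathbb E\,x^\top Qx=1+\epsilon$, and every $x$ with $x^\top Qx\ge1$ is rejected with probability at least $1-\delta$. The left side is thus at least $(1-\delta)\epsilon$. This is a contradiction for small $\delta$. ∎

Together with Theorem 3.2, this gives the following.

**Corollary 6.2.** *For fixed $\alpha$, the infimum of the storage ratios $m/D$ at which linear transformations admit monotone sampling $\alpha$-tests with $O(1)$ samples is exactly $(1+\alpha)^2/(\alpha(2+\alpha))$.*

## 7 Related Work

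**Distance Comparison Operations.** The operation, the distance gap and the combination of rotation with dimension sampling are taken from [1]. Later DCO methods, including ones based on PCA, are surveyed and benchmarked in [10].

**Distance Estimation for Adaptive Queries.** Low-dimensional linear sketches can be broken by adaptive queries [11, 12]. The closest work to ours is that of Cherapanamjeri and Nelson [2, 3], who store a redundant embedding and sample it with fresh randomness. We use the same idea. They also show that uniform approximation of Lipschitz averages needs $\Omega(D/\alpha^2)$ Gaussian rows [3]. Corollary 3.3 avoids this cost because an isometry fixes the second moment exactly. The transformation of [3] is faster to apply than our dense one. Less space is possible when the number of adaptive queries is bounded [13].

**Geometry of Random Subspaces.** That all vectors of a random subspace are spread out goes back to Kashin [14]. Montanari and Zhou [15] determine how far a projection of a Gaussian point cloud can be from Gaussian in Wasserstein distance. Lemma 3.1 is a related statement and a standard use of Gordon's theorem. These works do not study the number of reads.

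**Lower Bound Techniques.** Lemma 5.3 is essentially due to [6], and we include a short proof of the version needed here. Gaussian interpolation was used against decision trees in [16]. Matching moments between two priors is a standard statistical method [17], and pairwise statistics give square-root sample sizes in other problems [18]. The new step in Section 5 is to match all higher cumulants with a component of small variance, and to show that an adaptive algorithm misses the jumps.

## 8 Conclusion and Discussion

Under a public rotation, padding with $s$ zeros reduces the cost of a DCO to about $D/\sqrt s$ reads. Once $s/D$ passes $1/(\alpha(2+\alpha))$, the cost of a test drops from about $\sqrt D$ to a constant.

We note three limits of these results. (1) We count reads of exact real numbers after the query has been transformed, and we report no experiments. As written, `PairSampling` uses a number of arithmetic operations quadratic in its reads. (2) The critical case $\gamma=0$ and the exact logarithmic factors are not determined. (3) Theorem 5.1 covers all algorithms on incoherent isometries, and Theorem 6.1 covers all linear maps with monotone sampling tests. We make no claim when both the map and the algorithm are unrestricted.

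## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 5.3

Absorb $u$ into the algorithm. Let $i_1,\dots,i_t$ be the indices read, $S$ their ordered set and $Y\in\mathbb R^t$ the answers. Each index is determined by earlier answers. Hence the density of $Y$ under $N(0,K)$ is the $N(0,K_S)$ density at $Y$, where $K_S$ is the principal submatrix for $S=S(Y)$.

Since $\|\Gamma_S\|\le1/2$, we have $\log\det K_S\le\operatorname{tr}\Gamma_S$ and $K_S^{-1}-I\preceq-\Gamma_S+2\Gamma_S^2$. With expectations under $N(0,I)$, the divergence between the two transcript laws is
$$\tfrac12\mathbb E\big[\log\det K_S+Y^\top(K_S^{-1}-I)Y\big]\le\tfrac12\mathbb E\big[\operatorname{tr}\Gamma_S-Y^\top\Gamma_SY\big]+\mathbb E\|\Gamma_SY\|^2.$$
The first expectation on the right is zero, because $Y_k$ is standard Gaussian given $i_1,\dots,i_k$ and the earlier answers.

For each fixed $i$, the martingale sum $X_i=\sum_k\Gamma_{ii_k}Y_k$ satisfies $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2t\varepsilon^2/2}$ for all real $\lambda$. Thus
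$$\mathbb E\|\Gamma_SY\|^2\le t\,\mathbb E\max_iX_i^2=O(t^2\varepsilon^2\log m).$$
Pinsker's inequality gives the claim. ∎

### A.2 Proof of Lemma 5.4

**Shifts in a flat direction.** Fix $u$, a vector $v$ with $\|v\|_\infty\le\mu$, and $\sigma'\ge\sigma_*$. The transcript on $u+\xi v+\sigma'w$ has likelihood ratio $\Lambda_\xi=\exp(\xi M-\xi^2V/2)$ with respect to $\xi=0$, where
$$M=\sum_{i\in S}v_iw_i/\sigma',\qquad V=\sum_{i\in S}v_i^2/\sigma'^2\le B^2.$$
We need two consequences of $\mathbb E\Lambda_\xi=1$ for real $\xi$.

*First*, $f(\xi)=\operatorname{acc}(u+\xi v+\sigma'w)=\mathbb E[\mathbf 1_{\rm accept}\Lambda_\xi]$ extends to an entire function with $|f(\xi)|\le\exp(B^2(\operatorname{Im}\xi)^2/2)$. Cauchy's estimate at radius $1/B$ gives
$$|f^{(n)}(\xi)|\le2\,n!\,B^n\quad\text{for real }\xi.\tag{2}$$

*Second*, $\mathbb E\Lambda_\xi^R\le\exp(R^2\xi^2B^2/2)$, so $\|\Lambda_\xi\|_R\le2$ for real $|\xi|\le Rh$. By Hölder's inequality, every event $\mathcal F$ of the transcript satisfies
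$$\mathbb P_\xi(\mathcal F)\le2\,\mathbb P_0(\mathcal F)^{1-1/R}.\tag{3}$$

**Part (a).** The two inputs differ by $\rho z$. The runs therefore agree unless the run on $\sigma'w+Az$ reads a dimension that has a jump. Let $p_j$ be the probability that this run reads $j$, so that $\sum_jp_j=t$.

The Mecke formula [19, Theorem 4.1] states that $\mathbb E\sum_{x\in\mathcal N}\phi(x,\mathcal N)=\int\mathbb E\phi(x,\mathcal N+\delta_x)\,\nu(dx)$ for a Poisson process $\mathcal N$ of intensity $\nu$ and measurable $\phi\ge0$. So the expected number of jumps at dimensions read is
$$\sum_j\int\mathbb P\{\text{the run on }\sigma'w+Az+\xi Ae_j\text{ reads }j\}\,\nu(d\xi),$$
where $\nu$ is $\nu^0$ or $\nu^1$. Apply (3) with $v=Ae_j$ conditionally on $z$, and then Jensen's inequality. The expectation is at most
$$\frac8{(\theta h)^2}\sum_jp_j^{1-1/R}\le\frac{8\,m^{1/R}\,t}{(\theta h)^2}\le\frac{8e^3t^2\mu^2R^3}{(\theta\sigma_*)^2}\le\frac{8e^3\zeta^2}{(\theta\sigma_*)^2}.$$

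**Part (b).** Let $F(x)=\operatorname{acc}(\sigma_*w+Ax)$. Gaussian smoothing makes $F$ smooth, with bounded derivatives of every order. For $\lambda\in[0,1]$, let $X_\lambda$ have independent entries. Each is the sum of an $N(0,1-\lambda)$ variable and an independent compound Poisson variable with intensity $\lambda\nu^1+(1-\lambda)\nu^0$. Then $X_0\sim g+z^0$ and $X_1\sim z^1$.

Write $f_j(\xi)=F(X_\lambda+\xi e_j)$. Differentiating the Gaussian variances and the Poisson rates gives
$$\frac d{d\lambda}\mathbb EF(X_\lambda)=\frac12\sum_{j=1}^m\mathbb E\Big[\sum_{i=0}^Rc_i\frac{f_j(h_i)+f_j(-h_i)-2f_j(0)}{h_i^2}-f_j''(0)\Big].$$
By Taylor's theorem and (2), there is a polynomial $P_j$ of degree at most $R$ with $P_j(0)=f_j''(0)$ such that each quotient differs from $P_j(h_i^2)$ by at most
$$4B^2(Bh_i)^{2R+2}\le4e^{-2R}\le4/m^2.$$
Here we used $B\le1$ and $Bh_i\le1/e$. By Lemma 5.2, the polynomial part cancels $f_j''(0)$ exactly. Since $\sum_i|c_i|\le4$, the derivative is at most $8/m$ in absolute value. Integrating over $\lambda$ proves the claim. ∎
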